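# Order-Optimal Approximate Limited Stochasticity in CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much randomization a near-optimal policy needs in a Constrained Markov Decision Process (CMDP). With $N$ constraints, $N$ stochastic decisions suffice for exact optimality. This property, called *limited stochasticity*, says nothing about a budget of $k<N$ stochastic decisions. We show that every policy can be replaced by a Markov policy with at most $k$ stochastic decisions, with no loss of reward, while each of the $N$ utility values changes by
$$\mathcal O\Big(H\min\Big\{1,\sqrt{\tfrac{\log(N/k)}{k}}\Big\}\Big),$$
where $H$ is the episode length. The bound does not depend on the numbers of states and actions, vanishes at $k=N$, and is tight up to an absolute constant for all $1\le k<N$ and $H\ge2$. Consequently, $\Theta(\min\{N,\epsilon^{-2}\log(e+\epsilon^2N)\})$ stochastic decisions are sufficient, and in the worst case necessary, for accuracy $\epsilon H$. The construction, Reduce-Thin-Trim (RTT), solves a logarithmic number of linear programs unless $k$ is close to $N$. We also show that a well-separated CMDP with separation constant $\sigma_{\min}$ has an exactly optimal policy with at most $H^2/(4\sigma_{\min}^2)$ stochastic decisions, however many constraints it has.

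## 1 Introduction

An optimal policy for a CMDP must in general randomize. Each randomized choice carries probabilities that have to be calibrated from data, so it matters how many such choices there are. Koole (1988) and Ross (1989) showed that with $N$ constraints, some optimal policy randomizes in at most $N$ step-dependent states. Zhou, Wei and Ying (2023) named this property limited stochasticity and based their learning algorithm PRI on it. PRI prunes actions until only the necessary stochastic decisions remain, and then evaluates the up to $2^N$ greedy policies that they generate.

The property is useful when $N$ is small. If there is one constraint for each resource, user group or time period, $N$ can exceed the number of step-dependent states, and the property says nothing. A learner, however, only seeks an approximately optimal policy. This leads to our question:

**How close to optimal can a Markov policy be if it has only $k<N$ stochastic decisions?**

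Two obstacles stand in the way. (i) Sampling gives an accurate *mixture* of few greedy policies, but the Markov policy induced by a mixture of just two greedy policies can randomize at every step. (ii) Rounding one decision changes the probabilities of later states. The values are therefore not sums of separate contributions from the decisions, which is the form that discrepancy theorems for the cube require.

We work instead with the faces of the occupancy polytope. The dimension of a face bounds the number of stochastic decisions, and we move to a low-dimensional face while keeping every flow equation exact. Our contributions are as follows.

- **The optimal trade-off.** With $k$ stochastic decisions, the worst-case error in the utility values is of order $H\min\{1,\sqrt{\log(N/k)/k}\}$, for every $k$. Near $k=N$ this equals $H\sqrt{N-k}/N$, so one formula connects the sampling rate to the exact theorem of Koole and Ross. If only one-sided violations are charged, the rate is still tight for $k\le(1-\eta)N$ with any fixed $\eta>0$, and it is tight up to a factor $\log(2N)$ for all $k$.
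- **A Carathéodory theorem for faces.** The upper bound holds for every polytope cut from a probability simplex by any number of linear equations. For $k<15N/16$ we adapt partial coloring to such polytopes. The range near $N$ needs a different argument, based on submatrices of maximal volume.
- **Separation limits stochasticity.** The separation assumption of Zhou et al. bounds the number of stochastic decisions by itself, with no reference to $N$.

## 2 Related Work

**Exact limited stochasticity.** The theorem of Koole (1988) and Ross (1989) was extended to countable models by Feinberg and Shwartz (1996); see also Altman (1999). Feinberg and Rothblum (2012) split such policies into mixtures of $N+1$ greedy ones. López-Caro, Jonsson and Calvo-Fullana (2026) treat nonstationary Borel models, where they identify the amount of randomization with the dimension of a face and bound it by the number of active constraints. These results concern exact optimality. We know of no earlier sharp bound for a smaller budget.

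**Sparse mixtures.** Sampling approximates a point of a convex hull in $[-1,1]^N$ by an average of $k$ vertices, with $\ell_\infty$ error $\mathcal O(\sqrt{\log(2N)/k})$ (Althöfer, 1994; Lipton and Young, 1994). The closest work to ours is that of Reis and Rothvoss (2022), who improve this to $\mathcal O(\sqrt{\log(2N/k)/k})$ by partial coloring. Their vertices need not lie on a common low-dimensional face, so their result does not control stochastic decisions. Their bound is also of order $N^{-1/2}$ at $k=N$. Kerdreux, Colin and d'Aspremont (2017) use sampling without replacement to obtain approximate Shapley–Folkman theorems for separable problems.

**Discrepancy methods.** Iterated partial coloring underlies the results of Spencer (1985), Lovett and Meka (2015) and Rothvoss (2017). Bansal and Nagarajan (2016) incorporate matroid constraints. We take the use of a Gaussian linear objective from Eldan and Singh (2018), but analyze it through its dual multipliers, since our polytope has arbitrarily many facets. The determinants in our last phase are in the spirit of Lovász, Spencer and Vesztergombi (1986), and the weights there play the role of those of Lewis (1978).

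**Table 1.** Approximating $N$ values with a budget $k\le N$.

| Result | Budget counts | Error | At most $k$ stochastic decisions? |
|---|---|---|---|
| Koole; Ross | stochastic decisions | $0$, only for $k=N$ | yes |
| Althöfer; Lipton and Young | greedy policies mixed | $\mathcal O(H\sqrt{\log(2N)/k})$ | no |
| Reis and Rothvoss | greedy policies mixed | $\mathcal O(H\sqrt{\log(2N/k)/k})$ | no |
| **RTT** (this paper) | stochastic decisions | $\mathcal O(H\sqrt{\log(N/k)/k})$ | yes |

## 3 Problem Formulation

A CMDP has finite state and action spaces, horizon $H$, initial state $x_{ini}$ and transition kernels $\mathbb P_h$. The reward $r_h(x,a)$ and the utilities $g^{(n)}_h(x,a)$, $n\in[N]$, lie in $[0,1]$. Let $V^\pi$ and $W^{\pi,n}$ denote the expected total reward and the expected total $n$th utility of a policy $\pi$. The goal is to maximize $V^\pi$ subject to $W^{\pi,n}\ge\rho^{(n)}$ for all $n$. We assume feasibility, write $V^*$ for the optimal value, and set
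$$\operatorname{gap}(\pi)=\max\Big\{V^*-V^\pi,\ \max_n\big(\rho^{(n)}-W^{\pi,n}\big)\Big\}.$$
The gap is nonnegative, and it is zero exactly for optimal policies.

A *decision* of a Markov policy is a distribution $\pi_h(\cdot|x)$. It is *greedy* if it is a point mass and *stochastic* otherwise. A policy is greedy if all its decisions are.

The normalized occupancy measure of a policy is $\mu_h(x,a)=\frac1H\Pr(x_h=x,a_h=a)$. Over all policies, including mixed and history-dependent ones, these measures are exactly the nonnegative solutions of
$$\sum_a\mu_1(x,a)=\tfrac1H\mathbb I(x=x_{ini}),\qquad \sum_a\mu_{h+1}(x,a)=\sum_{x',a'}\mathbb P_h(x|x',a')\,\mu_h(x',a')\tag{1}$$
(Altman, 1999). Each solution is the occupancy measure of its *induced policy* $\pi_h(a|x)\propto\mu_h(x,a)$, which we take to be greedy at unreached states. If $G$ is the matrix whose $n$th row lists the values $g^{(n)}_h(x,a)$, then $W^{\pi,n}=H(G\mu)_n$.

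A *reduced action space* $\mathcal D$ assigns a nonempty set of actions $\mathcal D_{h,x}$ to each $(h,x)$. Following Zhou et al. (2023), let $\sigma_{\mathcal D}$ be the least gap of a policy that uses only these actions, and let $\sigma_{\min}$ be the least nonzero $\sigma_{\mathcal D}$ (infinite if there is none).

Logarithms are natural, $c$ and $C$ denote positive absolute constants, and
$$\varphi(N,k)=\min\Big\{1,\sqrt{\log(N/k)/k}\Big\}.$$

## 4 RTT (Reduce-Thin-Trim)

We begin with two structural facts. Call $\mathcal Q=\{\mu\ge0:\mathsf A\mu=\mathsf b\}$ a *standard polytope* if all its points are probability vectors. The solutions of (1) form one. For $\mu\in\mathcal Q$, let
$$E(\mu)=\{u:\mathsf Au=0,\ \operatorname{supp}u\subseteq\operatorname{supp}\mu\},\qquad d(\mu)=\dim E(\mu).$$
Thus $d(\mu)$ is the dimension of the smallest face containing $\mu$. The entries of every $u\in E(\mu)$ sum to zero.

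**Lemma 4.1 (Counting).** *For the polytope (1), let $\mathcal D_{h,x}$ be the set of actions that the policy induced by $\mu$ uses at $(h,x)$. Then $\sum_{h,x}(|\mathcal D_{h,x}|-1)\le d(\mu)$. In particular, this policy has at most $d(\mu)$ stochastic decisions.*

This is the count behind exact limited stochasticity. To lower $d(\mu)$, we consider the moves that are feasible in both directions:
$$\mathcal B(\mu)=\{\Delta\in E(\mu):|\Delta_i|\le\mu_i\ \ \forall i\}.$$
For $\Delta\in\mathcal B(\mu)$, let
$$T(\Delta)=\{u\in E(\mu):u_i=0\text{ whenever }|\Delta_i|=\mu_i\}.$$
If $u\in T(\Delta)$, then $\Delta\pm\tau u\in\mathcal B(\mu)$ for small $\tau$.

**Lemma 4.2 (Reflection).** *If $\Delta\in\mathcal B(\mu)$, then $\mu\pm\Delta\in\mathcal Q$ and*
$$d(\mu+\Delta)+d(\mu-\Delta)\le d(\mu)+\dim T(\Delta).$$

Both lemmas are proved in Appendix A. They reduce our task to finding a move $\Delta$ for which $G\Delta$ and $\dim T(\Delta)$ are both small. We equip $E(\mu)$ with the inner product $\langle u,v\rangle_\mu=\sum_{i\in\operatorname{supp}\mu}u_iv_i/\mu_i$. By Cauchy–Schwarz,
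$$\|u\|_1\le\|u\|_\mu\ \text{ on }E(\mu),\qquad\text{and}\qquad\|\Delta\|_\mu\le1\ \text{ on }\mathcal B(\mu).\tag{2}$$

> **Algorithm 1: RTT.** Input: a standard polytope $\mathcal Q$, a matrix $G$ with $N$ rows and entries in $[-1,1]$, a point $\mu\in\mathcal Q$, and a budget $1\le k\le N$.
>
> 1. *Reduce.* Replace $\mu$ by a vertex of $\{\mu'\in\mathcal Q:G\mu'=G\mu,\ \operatorname{supp}\mu'\subseteq\operatorname{supp}\mu\}$.
> 2. *Thin.* If $k<15N/16$, apply Algorithm 2 repeatedly until $d(\mu)\le k$.
> 3. *Trim.* If $15N/16\le k<N$, take the move $\Delta$ of Theorem 5.2 with $m=N-k$, and replace $\mu$ by whichever of $\mu\pm\Delta$ has smaller dimension.
> 4. Return $\mu$.

> **Algorithm 2: Thinning.** Let $d=d(\mu)$, $t=\sqrt{2\log(8N/d)}$ and $\epsilon=32t/\sqrt d$.
>
> 1. Draw independently a standard Gaussian $\xi$ in $(E(\mu),\langle\cdot,\cdot\rangle_\mu)$ and thresholds $b_1,\dots,b_{2N}$ uniform in $[\epsilon,2\epsilon]$.
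> 2. Maximize $\langle\xi,\Delta\rangle_\mu$ over $\Delta\in\mathcal B(\mu)$, subject to $-b_{N+n}\le(G\Delta)_n\le b_n$ for all $n$.
> 3. If $\dim T(\Delta)>d/2$, go back to step 1. Otherwise return whichever of $\mu\pm\Delta$ has smaller dimension.

**Theorem 4.3.** *For every CMDP, every policy $\pi$ and every $1\le k\le N$, there is a Markov policy $\tilde\pi$ with at most $k$ stochastic decisions such that*
$$V^{\tilde\pi}\ge V^\pi\qquad\text{and}\qquad|W^{\tilde\pi,n}-W^{\pi,n}|\le CH\varphi(N,k)\quad\forall n.$$
*For $k\le15N/16$, it can be computed from the model and the occupancy measure of $\pi$ by solving $\mathcal O(\log(2N/k))$ linear programs of polynomial size, in expectation.*

The proof is in the next section. Taking $\pi$ optimal gives $\operatorname{gap}(\tilde\pi)\le CH\varphi(N,k)$. Suppose further that some policy has slack $\delta\ge CH\varphi(N,k)$ in every constraint. Mixing it into $\pi$ with weight $CH\varphi(N,k)/\delta$ before applying the theorem gives zero violation and reward loss at most $CH^2\varphi(N,k)/\delta$.

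**Theorem 4.4.** *Let $H\ge2$ and $1\le k<N$.*

*(i) There are a two-action CMDP and a policy $\pi$ such that every Markov policy $\tilde\pi$ with at most $k$ stochastic decisions has $\max_n|W^{\tilde\pi,n}-W^{\pi,n}|\ge cH\varphi(N,k)$.*

*(ii) There is a two-action CMDP satisfying Slater's condition in which every such $\tilde\pi$ has*
$$\operatorname{gap}(\tilde\pi)\ge cH\varphi(N,k)\cdot\max\Big\{\sqrt{1-k/N},\ \frac1{\log(2N)}\Big\}.$$

The proof is in Appendix D.

**Corollary 4.5.** *For $N,H\ge2$ and $\epsilon$ below an absolute constant, the number of stochastic decisions needed in the worst case for a gap of at most $\epsilon H$ is*
$$\Theta\big(\min\{N,\ \epsilon^{-2}\log(e+\epsilon^2N)\}\big).$$

*Proof.* For sufficiency, take $C\ge1$ and use Theorem 4.3 with $k=\min\{N,\lceil C^2\epsilon^{-2}\log(e+\epsilon^2N)\rceil\}$. For necessity, suppose that $1\le k\le N/2$ decisions always suffice. Theorem 4.4(ii) gives $u:=\epsilon^2k\ge c\log(N/k)$. Hence $u\ge c\max\{\log2,\log(\epsilon^2N/u)\}$. Treating the cases $u\le\sqrt{\epsilon^2N}$ and $u>\sqrt{\epsilon^2N}$ separately gives $u=\Omega(\log(e+\epsilon^2N))$. ∎

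The last result concerns exact optimality.

**Theorem 4.6.** *Let $\mu$ be an optimal occupancy measure whose support is inclusion-minimal among the optimal ones. Then*
$$d(\mu)\le\min\Big\{N,\ \frac{H^2}{4\sigma_{\min}^2}\Big\}.$$

The proof is in Appendix E. The pruning phase of PRI is designed to find such a minimal support. By Lemma 4.1, that support generates $\prod_{h,x}|\mathcal D_{h,x}|\le2^{d(\mu)}$ greedy policies. For fixed $\sigma_{\min}/H$, this number stays bounded as $N$ grows.

## 5 Analysis

In this section $\mathcal Q$ is any standard polytope, and $G$ has $N$ rows and entries in $[-1,1]$. After the Reduce phase, $G$ is injective on $E(\mu)$, because a nonzero kernel vector would contradict $\mu$ being a vertex. In particular $d(\mu)\le N$. The next two theorems describe the other phases. They are proved in Appendices B and C.

**Theorem 5.1 (Thinning).** *Let $1\le d=d(\mu)\le N$. Each attempt of Algorithm 2 succeeds with probability at least $1/2$. The output $\mu'$ satisfies*
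$$d(\mu')\le\tfrac34d\qquad\text{and}\qquad\|G(\mu'-\mu)\|_\infty\le64\sqrt{2\log(8N/d)/d}.$$

One round of Thinning has error bound of order at least $N^{-1/2}$. This is too large when only a few dimensions must be removed, and that case is handled by the following theorem.

**Theorem 5.2 (Trimming).** *Let $G$ be injective on $E(\mu)$, and let $1\le m\le N/16$ be an integer. There is $\Delta\in\mathcal B(\mu)$ with*
$$\dim T(\Delta)\le N-2m\qquad\text{and}\qquad\|G\Delta\|_\infty\le5000\sqrt m/N.$$

Together these give the geometric form of our result.

**Theorem 5.3.** *For every $\mu\in\mathcal Q$ and $1\le k\le N$, RTT returns $\tilde\mu\in\mathcal Q$ with $d(\tilde\mu)\le k$ and*
$$\|G(\tilde\mu-\mu)\|_\infty\le5000\sqrt{\log(N/k)/k}.$$

*Proof.* The Reduce phase makes no error, and it settles the case $k=N$.

Let $15N/16\le k<N$ and $m=N-k$. Theorem 5.2 and Lemma 4.2 give dimension at most $\frac12(N+N-2m)=k$. The error bound follows from $\log(N/k)\ge m/N$ and $k\le N$.

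Let $k<15N/16$. The rounds of Thinning start at dimensions larger than $k$, and each dimension is at most $3/4$ of the previous one. Their errors therefore sum to at most
$$\frac{64\sqrt2}{1-\sqrt{3/4}}\sqrt{\frac{\log(8N/k)}k}\le700\sqrt{\frac{\log(8N/k)}k}.$$
In this range $\log(8N/k)\le34\log(N/k)$, and $700\sqrt{34}<5000$. ∎

*Proof of Theorem 4.3.* Let $\mu$ be the occupancy measure of $\pi$. By Lemma 4.1, it suffices to find a point of dimension at most $k$ with the required values.

For $k=N$, choose in the Reduce phase a vertex that maximizes the reward. For $k=1<N$, take a greedy policy that maximizes the reward. Its error is at most $H$, and $\varphi(N,1)\ge\sqrt{\log2}$.

For $2\le k<N$, add to (1) the equation that fixes the reward at $V^\pi$. The result is again a standard polytope. Run RTT on it with budget $k-1$. Removing the added equation raises the dimension by at most one, so the output has dimension at most $k$ in the polytope (1). For $k\ge2$ we have
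$$\frac k{k-1}\le\Big(\frac{k+1}k\Big)^2\le\Big(\frac Nk\Big)^2,\qquad\text{so}\qquad\frac{\log(N/(k-1))}{k-1}\le\frac{6\log(N/k)}k.$$
Theorem 5.3 now bounds the change in each utility value by $5000\sqrt6\,H\sqrt{\log(N/k)/k}$. The change is also at most $H$.

Finally, if $k\le15N/16$, there is no Trimming. There are $\mathcal O(\log(2N/k))$ rounds of Thinning, and each solves at most two linear programs in expectation. ∎

The only properties of the CMDP used here are Lemma 4.1 and the fact that (1) defines a standard polytope. Both hold, with the same proof, for discounted CMDPs and stationary policies. Theorem 4.3 therefore holds in that setting with the effective horizon in place of $H$.

## 6 Examples

Both examples have a single state, two actions $\pm$, and zero reward.

### 6.1 Mixtures and Markov policies

Let $N=H$, and let the $n$th utility be $1$ if action $+$ is taken at step $n$, and $0$ in all other cases. The equal mixture of "always $+$" and "always $-$" gives every utility the value $1/2$. A Markov policy with fewer than $N$ stochastic decisions misses one of these values by $1/2$.

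So two greedy policies can do exactly what $N-1$ stochastic decisions cannot do approximately. Moreover, every cumulative utility here lies in $[0,1]$. Bounds for mixtures scale with this range, but the factor $H$ in Theorem 4.3 cannot be replaced by it.

### 6.2 Separation

Impose $2H$ constraints, requiring each action at each step to have probability at least $1/2$. Removing any action causes a violation of $1/2$, so $\sigma_{\min}=1/2$. The only feasible Markov policy has $H=H/(2\sigma_{\min})$ stochastic decisions. The exponent $2$ in Theorem 4.6 thus cannot be lowered below $1$.

## 7 Conclusions

We determined, up to an absolute constant, how well a Markov policy with $k$ stochastic decisions can reproduce $N$ utility values. We also showed that separation alone limits the stochasticity of an optimal policy.

Three points remain open. For one-sided constraints and $k=N-o(N)$, our bounds differ by up to a factor $\log(2N)$. We have no polynomial-time implementation of Trimming. And we do not know the best exponent in Theorem 4.6.

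## Appendix A: Proofs of the Technical Lemmas

*Proof of Lemma 4.1.* The system (1) has one equation for each pair $(h,x)$. If $(h,x)$ is unreached under $\mu$, every term of its equation vanishes at $\mu$. Hence all its coefficients on $\operatorname{supp}\mu$ are zero. The system restricted to $\operatorname{supp}\mu$ therefore has rank at most the number of reached pairs. So $d(\mu)$ is at least $|\operatorname{supp}\mu|$ minus this number, and that difference equals $\sum_{h,x}(|\mathcal D_{h,x}|-1)$. ∎

*Proof of Lemma 4.2.* The vectors $\mu\pm\Delta$ are nonnegative and satisfy the equations of $\mathcal Q$. A coordinate $i$ belongs to both of their supports exactly when $|\Delta_i|<\mu_i$. Thus $E(\mu+\Delta)$ and $E(\mu-\Delta)$ are subspaces of $E(\mu)$ whose intersection is $T(\Delta)$. The dimension formula gives the claim. ∎

## Appendix B: Proof of Theorem 5.1 (Thinning)

Write $E=E(\mu)$ and $\mathcal B=\mathcal B(\mu)$, and drop the subscript $\mu$ from inner products and norms. Let $\gamma_n\in E$ represent the functional $u\mapsto(Gu)_n$, and set $\gamma_{N+n}=-\gamma_n$. By (2), $\|\gamma_j\|\le1$. The linear program in Algorithm 2 is
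$$\max\{\langle\xi,\Delta\rangle:\Delta\in\mathcal B,\ \langle\gamma_j,\Delta\rangle\le b_j\ \ \forall j\in[2N]\}.$$
By duality, its value equals
$$\min_{\lambda\ge0}\Big\{\sum_j\lambda_jb_j+\max_{\Delta\in\mathcal B}\Big\langle\xi-\sum_j\lambda_j\gamma_j,\Delta\Big\rangle\Big\}.\tag{3}$$
A feasible $\Delta$ and a vector $\lambda\ge0$ are both optimal if and only if $\lambda$ is supported on the constraints tight at $\Delta$ and $\Delta$ attains the inner maximum. The second condition implies
$$\xi-\sum_j\lambda_j\gamma_j\ \perp\ T(\Delta).\tag{4}$$

**The multipliers are unique.** Only finitely many affine spaces $\Delta+T(\Delta)$ occur for $\Delta\in\mathcal B$. Fix one of them, and fix a set $J$ such that the projections of $(\gamma_j)_{j\in J}$ onto $T(\Delta)$ are linearly dependent. The map $u\mapsto(\langle\gamma_j,u\rangle)_{j\in J}$ sends this affine space to a proper affine subspace of $\mathbb R^J$, which $b_J$ avoids almost surely.

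Hence, for almost every $b$, the constraints tight at any $\Delta\in\mathcal B$ have linearly independent projections onto $T(\Delta)$. Fix such a $b$. For every $\xi$, condition (4) then determines a unique optimal $\lambda(\xi)$. This function is semialgebraic, and so measurable.

**Three properties.**

(a) The inner maximum in (3) is nonnegative, and the value is at most $\|\xi\|$ by (2). Therefore $\sum_j\mathbb E\lambda_j\le\sqrt d/\epsilon$.

(b) By (4), $\xi$ lies in $T(\Delta)^\perp+\operatorname{span}\{\gamma_j:\lambda_j>0\}$. Only finitely many such subspaces occur, so almost surely this one is all of $E$. Thus every optimal $\Delta$ satisfies $\dim T(\Delta)\le|\{j:\lambda_j>0\}|$.

(c) If $\lambda_j(\xi)>0$ and $\tau>0$, then $(\Delta,\lambda+\tau e_j)$ satisfies the optimality conditions for $\xi+\tau\gamma_j$. Hence $\lambda_j(\xi+\tau\gamma_j)\ge\tau$.

**Few multipliers are positive.** Note that $t\ge2$, and set $\tau=1/t$. The vector $\zeta=\xi+\tau\gamma_j$ has density $\exp(\tau\langle\zeta,\gamma_j\rangle-\tau^2\|\gamma_j\|^2/2)$ with respect to the standard Gaussian. On the event $\langle\xi,\gamma_j\rangle\le t$, this density is at most $e^{\tau t+\tau^2/2}\le e^{9/8}<4$. By (c) and Markov's inequality,
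$$\Pr(\lambda_j>0)\le\Pr(\langle\xi,\gamma_j\rangle>t)+4\Pr(\lambda_j\ge\tau)\le\tfrac12e^{-t^2/2}+4t\,\mathbb E\lambda_j.$$
Summing over $j$ and using (a),
$$\mathbb E\,|\{j:\lambda_j>0\}|\le Ne^{-t^2/2}+\frac{4t\sqrt d}\epsilon=\frac d8+\frac d8.$$
By (b) and Markov's inequality, $\dim T(\Delta)\le d/2$ with probability at least $1/2$. Lemma 4.2 then gives $d(\mu')\le3d/4$. The constraints of the program give $\|G\Delta\|_\infty\le2\epsilon$. ∎

## Appendix C: Proof of Theorem 5.2 (Trimming)

Set $s=4m$, so that $2s\le N/2$. We select $2s$ constraints of maximal volume and push them outward. If too few constraints of $\mathcal B(\mu)$ became tight, the selected ones would be close to having low rank, which contradicts their volume.

**Step 1: A decomposition of the identity.** Let $G_i$ be the $i$th column of $G$. Since $G$ is injective on $E(\mu)$, for each $i\in\operatorname{supp}\mu$ there is $f_i\in\mathbb R^N$ with $f_i^\top Gu=u_i/\mu_i$ for all $u\in E(\mu)$. Put $w_i=\mu_i$.

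The matrix $\Gamma=\sum_iw_iG_if_i^\top$ fixes every vector of $GE(\mu)$. So each row $z_j^\top$ of $\mathrm{Id}_N-\Gamma$ is orthogonal to $GE(\mu)$. For each $j\in[N]$, append a new index $i$ with $w_i=1/N$, $G_i=e_j$ and $f_i=Nz_j$. Over the enlarged index set,
$$\sum_iw_iG_if_i^\top=\mathrm{Id}_N,\qquad\sum_iw_i=2,\qquad\|G_i\|_\infty\le1,\qquad|f_i^\top y|\le1\ \ \forall y\in G\mathcal B(\mu).\tag{5}$$
Let $F$ be the matrix with rows $f_i^\top$. It has rank $N$. For $p\le N$, define
$$v_p=\max_{|I|=p}\ \sum_{J\subseteq[N],\,|J|=p}|\det F_{I,J}|>0.$$

**Step 2: Volumes grow quickly.** We claim that
$$v_{2s}\ge v_s\Big(\frac N{16\sqrt s}\Big)^s.\tag{6}$$
Let $I_0$ attain $v_s$, and fix $J_0$ with $\det F_{I_0,J_0}\ne0$. For $j\notin J_0$, form the Schur complement
$$F'_{ij}=F_{ij}-F_{i,J_0}F_{I_0,J_0}^{-1}F_{I_0,j}.$$
By (5), $\sum_iw_i(G_i)_{j'}F'_{ij}=\mathbb I(j=j')$ for all $j,j'\notin J_0$.

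Take any $s$-set $J'$ disjoint from $J_0$, and apply the Cauchy–Binet formula to this identity on $J'\times J'$. Hadamard's inequality bounds each $s\times s$ minor of $(G_i)_i$ by $s^{s/2}$. Hence
$$1\le s^{s/2}\sum_{|I'|=s}w^{I'}|\det F'_{I',J'}|,\qquad w^{I'}:=\prod_{i\in I'}w_i.$$
The rows of $F'$ indexed by $I_0$ vanish. The Schur determinant formula therefore gives
$$|\det F_{I_0,J_0}|\le s^{s/2}\sum_{|I'|=s,\ I'\cap I_0=\emptyset}w^{I'}|\det F_{I_0\cup I',\,J_0\cup J'}|.$$
This also holds when the left side is zero.

Now sum over all disjoint pairs $(J_0,J')$. Each $2s$-set arises $\binom{2s}s\le4^s$ times, and $\sum_{I'}w^{I'}\le2^s/s!$. Thus
$$\binom{N-s}s v_s\le\frac{s^{s/2}\,8^s}{s!}\,v_{2s}.$$
Since $s!\binom{N-s}s\ge(N/2)^s$, inequality (6) follows.

**Step 3: The move.** Let $I$ attain $v_{2s}$. Let $X$ be the $2s\times N$ matrix formed by the rows of $F$ in $I$, and denote its columns by $X_j$. Draw a random $2s$-set $\mathbf J$ with $\Pr(\mathbf J=J)=|\det X_J|/v_{2s}$, and put
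$$\omega_j=\Pr(j\in\mathbf J)+\frac sN,\qquad\sqrt\kappa=\frac N{864\sqrt s},\qquad\epsilon=\sqrt{8/\kappa}.$$
Then $\omega_j>0$, $\sum_j\omega_j=3s$ and $\epsilon\le5000\sqrt m/N$. Let $y=G\Delta$ maximize
$$\Phi(y)=\|Xy\|_2^2-\kappa\sum_j\omega_jy_j^2$$
over the compact set $\{G\Delta:\Delta\in\mathcal B(\mu),\ \|G\Delta\|_\infty\le\epsilon\}$. It remains to bound $\dim T(\Delta)$.

Let $R=\{j:|y_j|=\epsilon\}$. We have $\Phi(y)\ge\Phi(0)=0$, and $\|Xy\|_2^2\le2s$ by (5). Hence $\sum_{j\in R}\omega_j\le2s/(\kappa\epsilon^2)=s/4$. By Markov's inequality,
$$\sum_{J:\,|J\cap R|\le s/2}|\det X_J|\ge\tfrac12v_{2s}.\tag{7}$$

**Step 4: A large $T(\Delta)$ forces approximately low rank.** Suppose that $\dim T(\Delta)\ge N-s/2$. The vectors $u\in GT(\Delta)$ that vanish on $R$ form a subspace of codimension at most $s/2$ in $\mathbb R^{[N]\setminus R}$. For each such $u$, the points $y\pm\tau u$ are feasible for small $\tau$, and
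$$\Phi(y+\tau u)+\Phi(y-\tau u)=2\Phi(y)+2\tau^2\Phi(u).$$
Therefore $\Phi(u)\le0$.

By the Courant–Fischer theorem, the matrix with columns $X_j/\sqrt{\omega_j}$, $j\notin R$, has at most $s/2$ singular values larger than $\sqrt\kappa$. Let $U_0\subseteq\mathbb R^{2s}$ be the span of the corresponding left singular vectors. Put $\delta_j=\operatorname{dist}(X_j,U_0)$ for $j\notin R$, and $\delta_j=0$ for $j\in R$. The matrix has at most $2s$ singular values in all, so $\sum_j\delta_j^2/\omega_j\le2s\kappa$. By Cauchy–Schwarz,
$$\sum_j\delta_j\le s\sqrt{6\kappa}.\tag{8}$$

**Step 5: The contradiction.** Fix a $2s$-set $J$ with $|J\cap R|\le s/2$. Choose an $s$-dimensional subspace $U$ that contains $U_0$ and all $X_j$ with $j\in J\cap R$. Then $\operatorname{dist}(X_j,U)\le\delta_j$ for every $j\in J$.

Write $X_J$ in an orthonormal basis whose first $s$ vectors span $U$, and take the Laplace expansion along the first $s$ rows. By Cauchy–Binet, the upper minor on columns $J_0$ has absolute value at most
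$$\sqrt{\det X_{J_0}^\top X_{J_0}}\le\sum_{I_0\subset I,\,|I_0|=s}|\det F_{I_0,J_0}|.$$
By Hadamard's inequality, the complementary minor has absolute value at most $\prod_{j\in J\setminus J_0}\delta_j$. Summing over $J$ and using (7) and (8),
$$\tfrac12v_{2s}\le\binom{2s}s v_s\,\frac{\big(\sum_j\delta_j\big)^s}{s!}\le v_s\big(4e\sqrt{6\kappa}\big)^s.$$
Since $8e\sqrt6<54$, this gives
$$v_{2s}<v_s(54\sqrt\kappa)^s=v_s\Big(\frac N{16\sqrt s}\Big)^s,$$
which contradicts (6). Hence $\dim T(\Delta)<N-s/2=N-2m$. ∎

## Appendix D: Proof of Theorem 4.4 (Lower Bounds)

**The CMDP.** Let $M$ be a matrix with entries in $[-1,1]$, rows $0,\dots,N$ and $\nu$ columns. Signal $0$ is the reward, and signals $1,\dots,N$ are the utilities. At step 1 all signals equal $1/2$, and the next state is uniform in $[\nu]$. At step 2, action $a\in\{\pm1\}$ in state $x$ yields the signals $(1+aM_{jx})/2$. It leads to an absorbing state $(x,a)$, which repeats these signals until the episode ends.

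With $z_x=\pi_2(+1|x)-\pi_2(-1|x)$, the value of signal $j$ is
$$\frac H2+\frac{H-1}{2\nu}(Mz)_j.$$
If the policy has at most $k$ stochastic decisions, at least $\nu-k$ coordinates of $z\in[-1,1]^\nu$ equal $\pm1$.

For (i), we compare with the uniform policy, which has $z=0$. For (ii), we set $\rho^{(n)}=H/2$. The uniform policy is then feasible, so $V^*\ge H/2$ and
$$\operatorname{gap}\ge\frac{H\theta}{4\nu},\qquad\theta:=\max\Big\{0,\ \max_j\,-(Mz)_j\Big\}.\tag{9}$$
Once a lower bound on (9) is known, lowering all thresholds by half of that bound gives Slater's condition and loses only a factor $2$. Rows of $M$ that are not specified below are zero.

**Small $k$.** As in Reis and Rothvoss (2022), we use random sign vectors. We select them with the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). It states that for a probability measure on a finite subset of $\mathbb R^\nu$ and $0<\eta\le1/2$, some $\mathcal O(\nu\eta^{-1}\log(1/\eta))$ points of that subset meet every half-space of measure at least $\eta$.

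Let $\nu=2k$ and $1\le\ell\le k$, and let $\varsigma$ be uniform in $\{\pm1\}^\nu$. Given $z$, split $k$ of its $\pm1$ coordinates into $\ell$ blocks, each of size at least $k/(2\ell)$. By the Paley–Zygmund inequality and symmetry, a block of size $\beta$ contributes at most $-\sqrt{\beta/2}$ to $\varsigma^\top z$ with probability at least $1/24$. The remaining coordinates contribute a nonpositive amount with probability at least $1/2$. By independence,
$$\Pr\big(\varsigma^\top z\le-\tfrac12\sqrt{k\ell}\big)\ge48^{-\ell}.$$
So, for an absolute constant $C_1\ge2$, some set of at most $kC_1^\ell$ sign vectors meets all these half-spaces.

If $N/k\ge C_1$, take $\ell=\min\{k,\lfloor\log(N/k)/\log C_1\rfloor\}$ and use these vectors as utility rows. Some utility value then falls below $H/2$ by at least $\frac H{16}\sqrt{\ell/k}\ge cH\varphi(N,k)$. This proves (i) and (ii) in this range.

**Large $k$, part (i).** Now let $N/k<C_1$ and $m=N-k$. Then $\varphi(N,k)\le\sqrt m/k\le C_1\sqrt m/N$.

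The $\nu\times\nu$ Hartley matrix $K_{jx}=\cos(2\pi jx/\nu-\pi/4)$ satisfies $K^\top K=\frac\nu2\mathrm{Id}$. Take $\nu=N$ and use the rows of $K$ as utility rows. Then $\|Kz\|_\infty\ge\|z\|_2/\sqrt2\ge\sqrt{m/2}$, which proves (i).

**Large $k$, part (ii).** Let $\ell=\lceil m/2\rceil$ and $\nu=N+1-\ell$, so that $\nu-k\ge\ell$. Take a $\nu\times\nu$ matrix $K$ with entries in $[-1,1]$. Split its rows into $\ell$ nonempty groups, each of size at most $\lceil\nu/\ell\rceil\le N/\ell$. Let $M$ consist of the rows of $K$ together with, for each group, the negative of its average row. This makes $N+1$ rows.

Put $y=Kz$. In a group of size $\beta$, the entries of $y$ are at least $-\theta$ and their sum is at most $\beta\theta$. Hence
$$\sum_{j\in\text{group}}|y_j|\le3\beta\theta\le\frac{3N\theta}\ell.\tag{10}$$

First let $K$ be the Hartley matrix. Then
$$\frac{\nu\ell}2\le\|y\|_2^2\le\|y\|_\infty\|y\|_1\le\frac{3N\theta}\ell\cdot3\nu\theta,$$
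so $\theta\ge\ell/\sqrt{18N}$. By (9), the gap is at least $cH\frac{\sqrt m}N\sqrt{m/N}$. This gives the factor $\sqrt{1-k/N}$.

Next let $L=\log(2N)$, and let $O$ be a uniformly random $\nu\times\nu$ orthogonal matrix. For fixed unit vectors $u,v$, the spherical cap bound gives $\Pr(u^\top Ov>\alpha)\le e^{-\nu\alpha^2/2}$ (Ball, 1997, Lemma 2.2). There are at most $e^{2pL}$ pairs of vectors in $\{0,\pm1\}^\nu$ with exactly $p$ nonzero entries each. By a union bound, some $O$ satisfies
$$u^\top Ov\le p\sqrt{8pL/\nu}\tag{11}$$
for all such pairs, for both $p=1$ and $p=\ell$. The case $p=1$ shows that $K=\sqrt{\nu/(8L)}\,O$ has entries in $[-1,1]$.

Let $v$ agree with $z$ on $\ell$ of its $\pm1$ coordinates and vanish elsewhere. By (10), $y$ is $3N\theta/\ell$ times a convex combination of vectors that have one entry $\pm1$ in each group and zeros elsewhere. So (11) gives
$$\ell=z^\top v=\sqrt{8L/\nu}\ y^\top Ov\le\sqrt{8L/\nu}\cdot\frac{3N\theta}\ell\cdot\ell\sqrt{8\ell L/\nu}.$$
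Thus $\theta/\nu\ge\sqrt\ell/(24NL)$. By (9), the gap is at least $cH\sqrt m/(NL)$. Taking the better of the two instances proves (ii). ∎

## Appendix E: Proof of Theorem 4.6 (Separation)

Let $d=d(\mu)$, and assume $d\ge1$.

Suppose that $d>N$. Then some nonzero $u\in E(\mu)$ has $Gu=0$. Choose its sign so that the reward does not decrease, and move along it until a coordinate vanishes. This produces an optimal point with smaller support, a contradiction. So $d\le N$.

Now let $u^1,\dots,u^d$ be an orthonormal basis of $E(\mu)$ for $\langle\cdot,\cdot\rangle_\mu$. Then
$$\sum_{i\in\operatorname{supp}\mu}\mu_i\sum_{l=1}^d\big(u^l_i/\mu_i\big)^2=d,$$
so some index $i$ has $\beta:=\sum_l(u^l_i/\mu_i)^2\ge d$. The vector
$$\Delta=-\frac1\beta\sum_l\frac{u^l_i}{\mu_i}\,u^l$$
satisfies $\Delta_i=-\mu_i$. By (2), it also satisfies $\|\Delta\|_1\le\|\Delta\|_\mu=\beta^{-1/2}\le d^{-1/2}$.

Move from $\mu$ along $\Delta$ until the first coordinate vanishes. This gives an occupancy measure $\mu'=\mu+\tau\Delta$ with $\tau\le1$ and strictly smaller support. The entries of $\Delta$ sum to zero, and the reward and utilities lie in $[0,1]$. So each value changes by at most $H\|\Delta\|_1/2\le H/(2\sqrt d)$.

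Let $\mathcal D$ be the action space used by the policy induced by $\mu'$. By induction on $h$, every policy restricted to $\mathcal D$ has its occupancy measure supported in $\operatorname{supp}\mu'$. By the minimality of $\operatorname{supp}\mu$, none of these policies is optimal. Their occupancy measures form a compact set, so
$$0<\sigma_{\mathcal D}\le\frac H{2\sqrt d}.$$
Hence $\sigma_{\min}\le H/(2\sqrt d)$, that is, $d\le H^2/(4\sigma_{\min}^2)$. ∎
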